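# Heterogeneous Coded Distributed Computing: A Correlated File Allocation Asymptotically within 12/7 of Optimal When No Node Dominates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication load of a MapReduce system in which node $k$ maps a fraction $m_k$ of the input files and reduces a fraction $w_k$ of the output functions. Each function is reduced once, the numbers of files and functions are large, and $r=\sum_k m_k>1$. We propose a correlated file allocation whose load never exceeds that of Xu and Tao. For every $\mathbf m$ and $\mathbf w$, the load is within a factor
$$\min\Big\{3,\ \ \frac{12}{7}+\frac{22}{7(r-1)},\ \ \frac{e}{(e-1)(1-m_{\max})}\Big\}$$
of the information-theoretic optimum, where $m_{\max}=\max_km_k$. The gap is therefore at most $12/7+o(1)$ whenever $m_{\max}/r\to0$. In contrast, the gap of the Xu–Tao scheme can be arbitrarily close to 2 even for large $r$, however its batch sizes are chosen. We also determine the optimum over all function assignments up to a factor $(\sqrt r+1)/(\sqrt r-1)$.

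## I. Introduction

In MapReduce [1], nodes map input files to intermediate values (IVs), shuffle the IVs, and reduce them to output values. Li *et al.* [2] showed that repeated Map computations allow coded multicasting in the Shuffle phase, and found the optimal tradeoff for identical nodes. Yu *et al.* [3] added helper nodes, which map and transmit but do not reduce.

Less is known for unequal nodes. For the even function assignment, the three-node system is solved in [4]. For the related device-to-device caching problem, Ibrahim *et al.* [5] give linear programming bounds and solve several regimes. Woolsey *et al.* [6] assign functions unevenly in unions of homogeneous networks, and their shuffle is within a factor 4 of the best shuffle for their file allocation. Xu, Shao and Tao [7] bound the optimum by two linear programs, which meet for nearly homogeneous and for grouped homogeneous systems. Wang and Wu [8] treat file allocations that are fixed in advance.

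The closest work is by Xu and Tao [9]. Their Theorem 1 gives an explicit load $L_A(\mathbf m,\mathbf w)$ for all computation loads and function assignments. Each node is responsible for sending the IVs of one batch of files. The other nodes select files from that batch independently, as in decentralized caching [10], [11]. They prove a gap of $16+70e$ to the optimum for one assignment, $w_k\propto m_k$.

In this paper, we keep the batches of [9] and replace the independent selection. Within a batch, a file has a *leader*, which is the first node to map it in a greedily chosen order. The other nodes map just enough of a leader's files to fill the leader's multicast messages, and spend the remaining capacity on other files. The resulting load is at most $L_A$. Our main result bounds its gap to the optimum for every function assignment. The gap is at most $12/7+o(1)$ when no node carries a constant share of the total computation load, a guarantee that the independent selection cannot give. For unrestricted finite systems we prove only the gap 3. We also show that the assignment $w_k\propto m_k/(1-m_k)$ is asymptotically optimal as $r\to\infty$.

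**Notations:** $[K]=\{1,\dots,K\}$, $[a:b]=\{a,\dots,b\}$, and $x^+=\max\{x,0\}$. For a vector $\mathbf x$ and a set $\mathcal T$, $x(\mathcal T)=\sum_{k\in\mathcal T}x_k$.

## II. System Model

We use the model of [9], with $K$ nodes, $N$ files and $Q$ functions. The IV $v_{q,n}$ of function $q$ and file $n$ has $T$ bits. The IVs are independent and uniformly distributed.

**Map phase:** Node $k$ maps $m_kN$ files and obtains all $Q$ IVs of each. We assume $0<m_1\le\dots\le m_K<1$ and $r\triangleq\sum_km_k>1$.

**Shuffle phase:** Node $k$ broadcasts a function $X_k$ of its IVs. The communication load is the total number of bits sent, divided by $QNT$.

**Reduce phase:** The functions are partitioned into sets $\mathcal W_k$ of size $w_kQ$. Node $k$ must recover all IVs of the functions in $\mathcal W_k$ from its own IVs and the broadcasts. It is a *reducer* if $w_k>0$ and a *helper* otherwise.

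All parameters are rational. The optimum $L^*=L^*(\mathbf m,\mathbf w)$ is the infimum of the load over all $N,Q,T$, file allocations and shuffling schemes. We write
$$d_k\triangleq w_k(1-m_k),\qquad \rho_k\triangleq d_k/m_k .$$
Thus $d_k$ is the normalized amount of IVs that node $k$ lacks.

## III. Achievable Communication Load at Given Function Assignment

### A. An Example

Let $\mathbf m=[\frac12,\frac12,\frac12,\frac34]$, $\mathbf w=[0,0,\frac12,\frac12]$, $N=8$ and $Q=2$. Nodes 3 and 4 reduce functions 1 and 2, respectively.

*1) Map phase design:* Node 1 maps files 1–4. Among them, node 3 maps files 1 and 2, and node 4 maps files 1, 3 and 4. Node 4 thus maps half of the files of node 3, but all of the other files. Files 5–8 are treated in the same way, with node 2 in place of node 1.

*2) Shuffle phase design:* Node 1 sends $v_{1,3}\oplus v_{2,2}$ and $v_{1,4}$, and node 2 does likewise. The load is $1/4=d_3$, which is optimal. The scheme of [9] has load $25/72$.

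### B. General Scheme

*1) Map phase design:* Choose a rational vector $\mathbf l$ with $0\le l_k\le m_k$ and $\sum_kl_k=1$. As in [9], split the files into batches $\mathcal N_j$ of size $l_jN$. Node $j$ maps $\mathcal N_j$ and sends all IVs that are needed from it. Every other node $k$ can afford to map a fraction
$$P_k\triangleq\frac{m_k-l_k}{1-l_k}$$
of $\mathcal N_j$. Note that $(1-l_k)(1-P_k)=1-m_k$.

Fix $j$, and let $\mathbf p=\mathbf P_{-j}$ be the restriction of $\mathbf P$ to the reducers other than $j$. For $\nu\in[0,\infty]$, put
$$\pi_k(\nu)\triangleq\frac{w_k}{w_k+\nu}.$$
The *level* of node $k$ at load $p$ is the solution $\nu=w_k(1-p)/p$ of $\pi_k(\nu)=p$.

Start with $\mathbf p^{(0)}=\mathbf p$. In round $i$, stop if no remaining node has $p_k^{(i-1)}<1$. Otherwise, remove a node of highest level and rename it $i$. This node is the $i$-th *leader*. Let $\nu_i$ be its level and $\gamma_i=p_i^{(i-1)}=\pi_i(\nu_i)$. Update the remaining nodes by
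$$p_k^{(i)}=\min\Big\{1,\ \frac{p_k^{(i-1)}-\gamma_i\pi_k(\nu_i)}{1-\gamma_i}\Big\}.\tag{1}$$
Let $n$ be the number of leaders, and number the other nodes from $n+1$ on. Since $\nu_i$ is the highest level,
$$\pi_k(\nu_i)\le p_k^{(i-1)}\le p_k^{(i)}.\tag{2}$$
Hence $\nu_1\ge\dots\ge\nu_n>\nu_{n+1}\triangleq0$.

Put $\beta_0=1$, $\beta_i=\beta_{i-1}(1-\gamma_i)$ and $\alpha_i=\beta_{i-1}\gamma_i$. If $\nu_i<\infty$, then $\alpha_i\nu_i=w_i\beta_i$. By (1),
$$\beta_{i-1}p_k^{(i-1)}\ge\alpha_i\pi_k(\nu_i)+\beta_ip_k^{(i)},\qquad k>i.\tag{3}$$
Equality holds if $k$ is a leader, because a load that reaches 1 stays there.

Give each file independent marks $U_k$, uniform on $[0,1]$. Let $I$ be the smallest $i\le n$ with $U_i\le\gamma_i$, and let $I=n+1$ if there is none. The allocation rule is:

> Node $k$ maps the file if and only if $k\ge I$ and $U_k\le\pi_k(\nu_I)$.

Only finitely many events are involved, and their probabilities are rational. For suitable $N$ they can therefore be realized as exact fractions of the batch.

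A leader $k$ maps the fraction $\sum_{i<k}\alpha_i\pi_k(\nu_i)+\alpha_k$ of the batch. Any other node maps $\sum_{i\le n}\alpha_i\pi_k(\nu_i)+\beta_n$. By (3), both are at most $p_k$. Unused capacity is filled arbitrarily.

*2) Shuffle phase design:* For $i\le n$, let $\Psi_i=\{k>i:U_k\le\pi_k(\nu_i)\}$. This set is independent of $U_1,\dots,U_i$. For each $\Psi$ with $\theta\triangleq\Pr(\Psi_i=\Psi)>0$, node $j$ sends the XOR of the following packets:

- for node $i$, its IVs in the files with $I>i$ and $\Psi_i=\Psi$;
- for each $k\in\Psi$, its IVs in the files with $I=i$ and $\Psi_i=\Psi\setminus\{k\}$.

In units of $l_jQNT$ bits, the first packet has size $w_i\beta_i\theta$. Each other packet has size $w_k\alpha_i\theta\nu_i/w_k=w_i\beta_i\theta$, so the sizes agree. If $\nu_i=\infty$, only $\Psi=\emptyset$ occurs.

The packet for $k\in\Psi$ is known to $i$ and to $\Psi\setminus\{k\}$ by the allocation rule.

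The packet for $i$ is known to every $k\in\Psi$. To see this, take a file with $I>i$ and $U_k\le\pi_k(\nu_i)$. If $k\le n$, then $U_k\le\pi_k(\nu_k)$, so $I\le k$. If $k>n$, then $I\le k$ trivially. Also $U_k\le\pi_k(\nu_I)$ because $\nu_I\le\nu_i$. So $k$ maps the file.

Every recipient can therefore decode. Node $k$ obtains its missing IVs of files with $I>k$ from packets of the first kind, and those of files with $I<k$ from packets of the second kind. The load per batch and the total load are
$$\Lambda(\mathbf p)\triangleq\sum_{i=1}^nw_i\beta_i,\qquad L(\mathbf l)\triangleq\sum_{j=1}^Kl_j\,\Lambda(\mathbf P_{-j}).\tag{4}$$

### C. Achievable Communication Load

To compare with the independent selection, define
$$D(\mathbf p)\triangleq\max_{(k_1,k_2,\dots)}\ \sum_iw_{k_i}\prod_{t\le i}(1-p_{k_t}),$$
where the maximum is over all orderings of the nodes. Exchanging neighbours shows that it is attained in order of decreasing level. The load $L_A$ of [9, Theorem 1] is exactly $\sum_jl_jD(\mathbf P_{-j})$ for the particular $\mathbf l$ used there, which is as even as possible.

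By (2), $\gamma_i\ge p_i$, so $\Lambda\le D$. Hence
$$L(\mathbf l)\le\sum_jl_jD(\mathbf P_{-j})\le\sum_kd_k.\tag{5}$$
This proves the following theorem.

**Theorem 1.** *For every $\mathbf m$ and $\mathbf w$, the load $L(\mathbf l)$ in (4) is achievable for each admissible $\mathbf l$. Moreover, $L_B(\mathbf m,\mathbf w)\triangleq\inf_{\mathbf l}L(\mathbf l)$ satisfies $L^*\le L_B\le L_A$.*

The next theorem is our main result.

**Theorem 2.** *For every $K$, every $\mathbf m$ with $r>1$, and every $\mathbf w$:*

*(a)* $\displaystyle\frac{L_B}{L^*}\le\min\Big\{r+1,\ 2+\frac1{r-1}\Big\}\le3$.

*(b)* $\displaystyle\frac{L_B}{L^*}\le\frac{12}7+\frac{22}{7(r-1)}$. *If the computation loads of the helpers sum to at least 1, then $L_B/L^*\le12/7$.*

*(c)* $\displaystyle\frac{L_B}{L^*}\le\frac{e}{(e-1)(1-m_K)}$.

The three parts are proved in Appendices B, C and D, each with an explicit $\mathbf l$. They use the lower bounds of Appendix A.

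**Corollary 1.** *For every $\mathbf m$ with $r>1$ and every $\mathbf w$,*
$$\frac{L_B}{L^*}\le\frac{12}7+58\,\frac{m_K}{r}.$$

*Proof.* If $m_K\le1/13$, part (c) gives $\frac{13e}{12(e-1)}<\frac{12}7$. Otherwise, use (a) for $r\le31/9$ and (b) for $r>31/9$. The gap is then at most $\frac{12}7+\frac{31}{7r}$, and $1/r<13m_K/r$. ∎

We record one more upper bound. Suppose $P_k>0$ for all reducers, and let $\hat\rho_k=d_k/(m_k-l_k)$ be the level at load $P_k$. Then $D$ is the expected maximum of independent variables that equal $\hat\rho_k$ with probability $P_k$ and 0 otherwise. So (5) gives
$$L(\mathbf l)\le\int_0^\infty\Big[1-\prod_{k:\ w_k>0,\ \hat\rho_k>\nu}(1-P_k)\Big]d\nu.\tag{6}$$
In particular, the choice $l_k=m_k/r$ gives
$$L_B\le\frac r{r-1}\max_k\rho_k.\tag{7}$$

## IV. Function Assignments

### A. Computation-aware function assignment

For $w_k=m_k/r$, Theorem 2(a) lowers the gap $16+70e$ of [9, Corollary 2] to 3. Parts (b) and (c) apply to this assignment as well.

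### B. Asymptotically optimal function assignment

Let $\Theta\triangleq\sum_k\frac{m_k}{1-m_k}$ and $w_k^\circ\triangleq\frac{m_k}{(1-m_k)\Theta}$. This assignment appears in [6], and the shuffle-aware assignment of [9] is a close variant.

**Theorem 3.** *For every $\mathbf m$ with $r>1$,*
$$\frac1{(1+\sqrt\Theta)^2}\le\inf_{\mathbf w}L^*(\mathbf m,\mathbf w)\le L_B(\mathbf m,\mathbf w^\circ)\le\frac r{(r-1)\Theta}.$$
*The ratio of the outer terms is at most $(\sqrt r+1)/(\sqrt r-1)$.*

*Proof.* Under $\mathbf w^\circ$, all $\rho_k$ equal $1/\Theta$, so (7) gives the upper bound.

For any $\mathbf w$, put $\delta_k=(d_k/L^*-m_k)^+$. By (10) in Appendix A, $\delta_k\le1-m_k$ and $\sum_k\delta_k\le1$. Also,
$$1=\sum_k\frac{d_k}{1-m_k}\le L^*\Big(\Theta+\sum_k\frac{\delta_k}{1-m_k}\Big).$$
The nodes with $m_k/(1-m_k)\le\sqrt\Theta$ contribute at most $1+\sqrt\Theta$ to the last sum. There are at most $\sqrt\Theta$ other nodes, and each contributes at most 1. This proves the lower bound. The bound on the ratio follows from $\Theta\ge r$. ∎

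The upper bound equals the load achieved in [6] for the systems considered there. The lower bound shows that, for large $r$, no other file allocation or function assignment does substantially better.

### C. Comparison with other works

*The independent selection can lose a factor 2.* Take two or more helpers of load $1/2$, so that $r$ can be arbitrarily large. Add two reducers with
$$(m,w)=(\epsilon,\,c\epsilon^2)\quad\text{and}\quad(m,w)=(1-\epsilon^2,\,c),$$
where $c=1/(1+\epsilon^2)$ and $\epsilon\le1/3$. They lack the amounts $c\epsilon^2(1-\epsilon)$ and $c\epsilon^2$.

The first reducer has $P_k\le\epsilon$ for every $\mathbf l$. Ordering it first in $D$ gives
$$\sum_jl_jD(\mathbf P_{-j})\ge2c\epsilon^2(1-\epsilon).$$
With $\mathbf l$ supported on the helpers, (1) and (4) give
$$L(\mathbf l)=c\epsilon^2(1-\epsilon)+c\epsilon^2\Big(1-\frac{1-\epsilon}{1+\epsilon(1-\epsilon)}\Big)\le c\epsilon^2(1+\epsilon).$$
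The ratio tends to 2 as $\epsilon\to0$. So no choice of batch sizes gives the scheme of [9] the guarantee of Corollary 1.

*Our scheme can lose a factor 3/2.* Keep the helpers, and take two reducers with $m_k=w_k=1/2$. Giving them complementary halves of each batch achieves load $1/4$. Our scheme saves at most $\frac12\gamma_1(1-\gamma_1)\le\frac18$ per unit of batch size over the uncoded load $1/2$, so $L_B\ge3/8$. Its worst-case gap as $m_K/r\to0$ therefore lies between $3/2$ and $12/7$. We do not know the exact value.

We do not claim that $L_B$ is below the linear programming bounds of [5], [7]. Unlike those bounds, (4) is evaluated in $O(K^3)$ arithmetic operations for a given $\mathbf l$, and it comes with the guarantees of Theorem 2.

### D. Discussion on the required numbers of input files and output functions

Any $Q$ for which all $w_kQ$ are integers suffices. As in [9], each batch is split into exponentially many parts, so $N$ must be large. Reducing $N$ is not addressed here.

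## Appendix A: Lower Bounds

Fix a scheme with load $L$. Let $S$ be the set of nodes that map a uniformly chosen file. Then $S\neq\emptyset$ and $\Pr(k\in S)=m_k$.

For $\mathcal U\subseteq[K]$, let $Y_{\mathcal U}$ consist of the IVs that the nodes in $\mathcal U$ compute or require. Measure entropy in units of $QNT$ bits. With $X=(X_1,\dots,X_K)$, put
$$h(\mathcal U)=H(X|Y_{\mathcal U}),\qquad h_k(\mathcal U)=H(X_k|Y_{\mathcal U}),\qquad a(\mathcal U)=\Pr(S\cap\mathcal U=\emptyset).$$
The following inequalities are the basic step of the converse in [2].

**Lemma 1.** *We have $h(\emptyset)\le L$ and $h(\mathcal U)\le\sum_{k\notin\mathcal U}h_k(\mathcal U)$. For $k\notin\mathcal U$,*
$$h(\mathcal U)-h(\mathcal U\cup\{k\})\ge w_k\,a(\mathcal U\cup\{k\})+h_k(\mathcal U).\tag{8}$$

*Proof.* The first claim is clear. The second holds because $Y_{\mathcal U}$ determines $X_k$ for $k\in\mathcal U$.

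Let $Z_k$ be the IVs computed by node $k$, and $V_k$ the IVs that it requires. Since $Z_k$ determines $X_k$,
$$h(\mathcal U)\ge h_k(\mathcal U)+H(X|Z_k,Y_{\mathcal U}).$$
Since $(X,Z_k)$ determines $V_k$, the last term equals $H(V_k|Z_k,Y_{\mathcal U})+h(\mathcal U\cup\{k\})$. Finally, $H(V_k|Z_k,Y_{\mathcal U})=w_ka(\mathcal U\cup\{k\})$. ∎

Let $\sigma$ be an ordering of a node set $\mathcal T$, and let $S\subseteq\mathcal T$. Denote by $f_\sigma(S)$ the sum of $w_k$ over the nodes that precede every element of $S$. For $\mathbf x\in[0,1]^{\mathcal T}$, define
$$d_{\mathcal T}(\mathbf x)=\sum_{k\in\mathcal T}w_k(1-x_k),\qquad B_{\mathcal T}(\mathbf x)=\min_S\max_\sigma\mathbb Ef_\sigma(S).$$
The minimum is over all random subsets $S\subseteq\mathcal T$, possibly empty, with $\Pr(k\in S)\le x_k$. This is the acyclic bound of [12] and [6, Theorem 3], minimized over allocations in the manner of [5].

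**Lemma 2.** *The function $B_{\mathcal T}(\mathbf x)$ is convex in $\mathbf x$ and nondecreasing in $\mathcal T$. It satisfies $0\le B_{\mathcal T}\le d_{\mathcal T}$, $B_{\{k\}}=d_{\{k\}}$, $B_{\mathcal T}(\mathbf m)\le L^*$, and*
$$d_{\mathcal T}(\mathbf x)\le(1+x(\mathcal T))\,B_{\mathcal T}(\mathbf x).\tag{9}$$

*Proof.* Convexity follows by mixing the laws of $S$. Monotonicity follows by ordering the smaller set first. Taking $\Pr(k\in S)=x_k$ gives $B_{\mathcal T}\le d_{\mathcal T}$, and the case of one node is immediate. Summing (8) along an ordering gives $B_{\mathcal T}(\mathbf m)\le L^*$.

For (9), let $S$ attain the minimum, and let $S'$ be an independent copy. Given $S'$, form $|S'|+1$ random orderings. One begins with $\mathcal T\setminus S'$ in uniformly random order. For each $j\in S'$, another begins with $j$ and continues with $\mathcal T\setminus S'$ in uniformly random order. The expected sum of $f_\sigma(S)$ over these orderings is at most $(1+x(\mathcal T))B_{\mathcal T}(\mathbf x)$.

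Now fix $S$, $S'$ and $k\notin S$, and count the orderings in which $k$ precedes all of $S$. If $k\in S'$, there is at least one. If $k\notin S'$, the expected number is at least
$$R=\frac{|S'\setminus S|+1}{|S\setminus S'|+1}.$$
Exchanging $S$ and $S'$ preserves the event $k\notin S\cup S'$ and replaces $R$ by $1/R$. Since $R+1/R\ge2$, the conditional mean of $R$ on this event is at least 1. The expected sum is therefore at least $\sum_kw_k\Pr(k\notin S)\ge d_{\mathcal T}(\mathbf x)$. ∎

Apply Lemma 2 to $\{k\}$, to $[K]$, and to $\{k:d_k>m_kL^*\}$. This gives
$$d_k\le L^*,\qquad\sum_kd_k\le(r+1)L^*,\qquad\sum_k(d_k-m_kL^*)^+\le L^*.\tag{10}$$

## Appendix B: Proof of Theorem 2(a)

We choose $\mathbf l$ by water-filling. If the loads of the helpers sum to at least 1, support $\mathbf l$ on the helpers and put $\nu_0=0$. Otherwise, let
$$l_k=(m_k-d_k/\nu_0)^+,\qquad\text{where }\nu_0>0\text{ solves }\sum_kl_k=1.\tag{11}$$
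A rational solution exists. The sum is continuous and piecewise linear in $1/\nu_0$, is below 1 for small $\nu_0$, and tends to $r>1$ as $\nu_0\to\infty$. In both cases, every reducer has $P_k>0$ and $\hat\rho_k=\max\{\rho_k,\nu_0\}$.

Put $\xi(\nu)=\sum_k(d_k-\nu m_k)^+$. A reducer with $\hat\rho_k>\nu_0$ has $P_k=m_k$. So (6) and the union bound give
$$L(\mathbf l)\le\nu+\xi(\nu)\qquad\text{for every }\nu\ge\nu_0.$$

By (5) and (10), $L(\mathbf l)\le(r+1)L^*$. This settles the case $r\le2$, so let $r>2$.

If $\nu_0\le L^*$, taking $\nu=L^*$ gives $L(\mathbf l)\le2L^*$.

If $\nu_0>L^*$, then $\xi(\nu_0)\le L^*$. By (11), $\xi(\nu_0)-\nu_0=\sum_kd_k-r\nu_0$. Therefore
$$L(\mathbf l)\le\nu_0+\xi(\nu_0)=\frac{\sum_kd_k+(r-2)\,\xi(\nu_0)}{r-1}\le\frac{2r-1}{r-1}L^*.\qquad∎$$

## Appendix C: Proof of Theorem 2(b)

Put $F_{\mathcal T}=d_{\mathcal T}+B_{\mathcal T}$. We first show that each round of the allocation accounts for twice its load in $F$. We then find a set $\mathcal T$ of small total computation load for which $F_{\mathcal T}$ covers the whole scheme. Sections A and B concern a single batch with all $p_k\in(0,1)$, so that all levels are finite.

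### A. One round

**Lemma 3.** *Let $\mathcal T$ be a set of leaders, all later than leader $i$. Then*
$$F_{\mathcal T\cup\{i\}}(\mathbf p^{(i-1)})\ge2\gamma_i\nu_i+(1-\gamma_i)F_{\mathcal T}(\mathbf p^{(i)}).$$

*Proof.* Write $\gamma=\gamma_i$, $\nu=\nu_i$, $\pi_k=\pi_k(\nu)$, $\Pi=\sum_{k\in\mathcal T}\pi_k$ and $\mathbf p'=\mathbf p^{(i)}$. For $k\in\mathcal T$, (2) and (3) give $p_k^{(i-1)}=\gamma\pi_k+(1-\gamma)p'_k$ and $\pi_k\le p'_k$. Since $w_k(1-\pi_k)=\nu\pi_k$ and $w_i(1-\gamma)=\gamma\nu$,
$$d_{\mathcal T\cup\{i\}}(\mathbf p^{(i-1)})=\gamma\nu(1+\Pi)+(1-\gamma)d_{\mathcal T}(\mathbf p').$$
It remains to prove
$$B_{\mathcal T\cup\{i\}}(\mathbf p^{(i-1)})\ge\gamma\nu(1-\Pi)+(1-\gamma)B_{\mathcal T}(\mathbf p').\tag{12}$$

By linear programming duality, $B_{\mathcal T}(\mathbf x)$ is the maximum of $V-\boldsymbol\mu\cdot\mathbf x$ over all random orderings $\sigma$, vectors $\boldsymbol\mu\ge0$ and numbers $V$ that satisfy
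$$\mathbb Ef_\sigma(S)+\mu(S)\ge V\qquad\text{for all }S\subseteq\mathcal T.$$
Take an optimal triple at $\mathbf x=\mathbf p'$. Then $V\ge0$. We may assume $\mu_k\le V$, since replacing $\mu_k$ by $\min\{\mu_k,V\}$ preserves the constraints. Hence $\boldsymbol\mu\cdot\boldsymbol\pi\le V\Pi$.

*Case 1: $V\le\nu$.* Put $i$ first in $\sigma$, replace $V$ by $V+w_i$, and set $\mu_i=V+w_i$. This is feasible for $\mathcal T\cup\{i\}$. Its value at $\mathbf p^{(i-1)}$ is
$$(1-\gamma)B_{\mathcal T}(\mathbf p')+\gamma(\nu-\boldsymbol\mu\cdot\boldsymbol\pi).$$
Since $\boldsymbol\mu\cdot\boldsymbol\pi\le\nu\Pi$, (12) follows.

*Case 2: $V>\nu$.* Put $i$ last, keep $V$, and set $\mu_i=0$. This is feasible, with value
$$(1-\gamma)B_{\mathcal T}(\mathbf p')+\gamma(V-\boldsymbol\mu\cdot\boldsymbol\pi).$$
If $\Pi\le1$, then $V-\boldsymbol\mu\cdot\boldsymbol\pi\ge V(1-\Pi)\ge\nu(1-\Pi)$. If $\Pi>1$, then $V-\boldsymbol\mu\cdot\boldsymbol\pi\ge V-\boldsymbol\mu\cdot\mathbf p'\ge0>\nu(1-\Pi)$. Again (12) follows. ∎

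Iterating Lemma 3 gives, for $0\le j\le b\le n$,
$$F_{[b]}(\mathbf p)\ge2\sum_{i\le j}\alpha_i\nu_i+\beta_jF_{[j+1:b]}(\mathbf p^{(j)}).\tag{13}$$

### B. Choice of the node set

**Lemma 4.** *There is a random set $\mathcal T$ of leaders such that $\mathbb E\,p(\mathcal T)\le10/7$ and $\mathbb EF_{\mathcal T}(\mathbf p)\ge2\Lambda(\mathbf p)$.*

*Proof.* Let $s=10/7$. For real $t\in[0,n]$, put $g_k=\min\{1,(t-k+1)^+\}$. For $0\le j\le n$, define
$$s_j=\sum_{k=j+1}^ng_kp_k^{(j)},\qquad\bar d_j=\sum_{k=j+1}^ng_kw_k(1-p_k^{(j)}).$$

If $\max_js_j\le s$ at $t=n$, take $\mathcal T=[n]$ and apply (13) with $j=b=n$.

Otherwise, by continuity, there is a $t$ with $\max_js_j=s$. Fix $j$ with $s_j=s$. Put $b=\lceil t\rceil$ and $g=g_b$, and note that $j<b$. Let $\mathcal T=[b]$ with probability $g$, and $\mathcal T=[b-1]$ otherwise. Then $\mathbb E\,p(\mathcal T)=s_0\le s$.

*Step 1: the remaining demand is large.* Put $c_i=\alpha_i\big(g_i+\sum_{k=i+1}^ng_k\pi_k(\nu_i)\big)$. Equality in (3), together with $w_k(1-\pi_k(\nu))=\nu\pi_k(\nu)$, gives
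$$\beta_{i-1}s_{i-1}-\beta_is_i=c_i,\qquad\beta_{i-1}\bar d_{i-1}-\beta_i\bar d_i=\nu_ic_i.$$
Since $s_j=s$ and $\alpha_i=\beta_{i-1}-\beta_i$, for every $k>j$ we have
$$\sum_{i=j+1}^k(c_i-s\alpha_i)=\beta_k(s-s_k)\ge0.$$
The levels are positive and nonincreasing, so summation by parts yields
$$\beta_j\bar d_j=\sum_{i>j}\nu_ic_i\ge s\sum_{i>j}\alpha_i\nu_i.\tag{14}$$

*Step 2: the remaining lower bound is large.* Evaluate all quantities at $\mathbf p^{(j)}$. Put
$$B_1=B_{[j+1:b-1]},\qquad B_2=B_{[j+1:b]},\qquad\Delta=B_2-B_1\ge0,\qquad\bar B=B_1+g\Delta.$$
Let $x=p_b^{(j)}$ and $u=p^{(j)}([j+1:b-1])$, so that $s=u+gx$. Write $\eta=\bar d_j-(s+1)\bar B$.

Applying (9) to both sets gives $\bar d_j\le(1-g)(u+1)B_1+g(u+x+1)B_2$, that is,
$$\eta\le(1-g)x\,g\Delta.$$
Applying (9) to the smaller set and using $d_{\{b\}}\le B_2$ gives $\bar d_j\le(u+1)B_1+gB_2$, that is,
$$\eta\le g(1-x)B_1-s\,g\Delta.$$
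Multiply these two inequalities by $s$ and $(1-g)x$, respectively, and add:
$$\big(s+(1-g)x\big)\eta\le g(1-g)\,x(1-x)B_1\le\bar B/16.$$
Thus $\eta\le\bar B/(16s)\le\bar B/14$, and so $\bar d_j\le\frac52\bar B$.

*Step 3.* Average (13) over $\mathcal T$. Step 2 gives $\bar d_j+\bar B\ge\frac75\bar d_j$. By (14) and $\frac75s=2$,
$$\mathbb EF_{\mathcal T}(\mathbf p)\ge2\sum_{i\le j}\alpha_i\nu_i+\beta_j(\bar d_j+\bar B)\ge2\sum_{i\le n}\alpha_i\nu_i=2\Lambda(\mathbf p).\qquad∎$$

### C. Completion of the proof

Suppose first that the loads of the helpers sum to at least 1, and support $\mathbf l$ on them. Then $P_k=m_k$ for every reducer. Lemma 2 gives $F_{\mathcal T}(\mathbf m)\le(2+m(\mathcal T))L^*$. By Lemma 4, $2\Lambda\le\frac{24}7L^*$ in every batch, as claimed.

In general, take $l_k=m_k/r$ and put $\lambda=1-1/r$. Then
$$\lambda\le1-l_k\le1,\qquad P_k=\frac{\lambda m_k}{1-l_k},\qquad w_k(1-P_k)=\frac{d_k}{1-l_k}.$$
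Let $\mathcal T$ be any set of reducers. By (10),
$$d_{\mathcal T}(\mathbf P)-\frac{L^*}\lambda P(\mathcal T)=\sum_{k\in\mathcal T}\frac{d_k-m_kL^*}{1-l_k}\le\frac{L^*}\lambda.\tag{15}$$

Since $\lambda m_k\le P_k\le m_k$, we can write $\mathbf P=\lambda\mathbf m+(1-\lambda)\mathbf z$ with $z_k\in[0,1]$. By Lemma 2, and because $d_{\mathcal T}$ is affine,
$$B_{\mathcal T}(\mathbf P)\le\lambda L^*+(1-\lambda)d_{\mathcal T}(\mathbf z)=\lambda L^*+d_{\mathcal T}(\mathbf P)-\lambda d_{\mathcal T}(\mathbf m).$$
As $d_{\mathcal T}(\mathbf m)\ge\lambda d_{\mathcal T}(\mathbf P)$, this gives
$$F_{\mathcal T}(\mathbf P)\le\lambda L^*+(2-\lambda^2)\,d_{\mathcal T}(\mathbf P).$$

Now take $\mathcal T$ from Lemma 4 for batch $\mathcal N_j$. By (15), $\mathbb E\,d_{\mathcal T}(\mathbf P)\le\frac{17}{7\lambda}L^*$. Therefore
$$\frac{\Lambda(\mathbf P_{-j})}{L^*}\le\frac{17}{7\lambda}-\frac{5\lambda}7=\frac{12}7+\frac{17}{7(r-1)}+\frac5{7r}\le\frac{12}7+\frac{22}{7(r-1)}.$$
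Averaging over $j$ with weights $l_j$ completes the proof. ∎

## Appendix D: Proof of Theorem 2(c)

Use the vector $\mathbf l$ and the number $\nu_0$ of Appendix B. Put $\kappa=1-m_K$, $\hat m_k=m_k-l_k$ and $\tau_0=-\ln\nu_0\in(-\infty,\infty]$. Let $\tau_k=-\ln\hat\rho_k$ for reducers and $\tau_k=\tau_0$ for helpers. Then $\tau_k\le\tau_0$, with equality whenever $l_k>0$. Define
$$y_k(t)=(t-\tau_k)^+\quad(0\le k\le K),\qquad z(t)=\frac1\kappa\sum_{k:\,w_k>0}\hat m_ky_k(t).$$

### A. Upper bound

We have $1-P_k=\big(1+\hat m_k/(1-m_k)\big)^{-1}\ge e^{-\hat m_k/\kappa}$. Substituting $\nu=e^{-t}$ in (6) gives
$$L(\mathbf l)\le\int_{-\infty}^\infty e^{-t}\big(1-e^{-z'(t)}\big)dt.\tag{16}$$

### B. Lower bound

Fix any scheme with load $L$, and use the notation of Appendix A. Let node $k$ join a growing random set $\mathcal U_t$ at time $\tau_k+E_k$, where the $E_k$ are independent exponential variables of mean 1. Put $\bar h(t)=\mathbb Eh(\mathcal U_t)$. Except at the points $\tau_k$,
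$$-\bar h'(t)=\sum_{k:\,\tau_k<t}\mathbb E\Big[\mathbf 1_{k\notin\mathcal U_t}\big(h(\mathcal U_t)-h(\mathcal U_t\cup\{k\})\big)\Big].$$
For $t>\tau_0$, the sum runs over all nodes. Hence Lemma 1 gives
$$-\bar h'\ge y_0'\bar h+\sum_{k:\,\tau_k<t}w_ke^{-y_k}\,\mathbb E\big[\mathbf 1_{k\notin S}\,e^{-y(S)}\big].$$
Multiply by $e^{y_0}$ and integrate. Since $e^{y_0}\bar h$ starts at $h(\emptyset)\le L$ and stays nonnegative,
$$L\ge\int_{-\infty}^\infty\sum_{k:\,\tau_k<t}w_ke^{-y_k}\,\mathbb E\big[\mathbf 1_{k\notin S}\,e^{-\zeta}\big]dt,\qquad\zeta=y(S)-y_0.$$

We have $\zeta\ge0$, because $S\ne\emptyset$ and $y_k\ge y_0$. Since $y_0=\sum_kl_ky_k$, we also have $\mathbb E\zeta=\sum_k\hat m_ky_k=\kappa z$. The helpers do not contribute to this sum: they have $\hat m_k=0$ if $\nu_0>0$, and $y_k=0$ if $\nu_0=0$.

It follows that $\mathbb E[\zeta\mid k\notin S]\le\kappa z/(1-m_k)\le z$. By Jensen's inequality,
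$$\mathbb E[\mathbf 1_{k\notin S}e^{-\zeta}]\ge(1-m_k)e^{-z}.$$
For a reducer with $\tau_k<t$, we have $d_ke^{-y_k}=\hat m_ke^{-t}$. Integrating by parts,
$$L^*\ge\kappa\int_{-\infty}^\infty e^{-t}z'e^{-z}dt=\kappa\int_{-\infty}^\infty e^{-t}\big(1-e^{-z}\big)dt.\tag{17}$$

### C. The multiplicative gap

The constant $1-1/e$ below is familiar from prophet secretary inequalities [13]. We prove the inequality that we need directly.

Sort the reducers by $\tau_k$ and give each an interval of length $\hat m_k/\kappa$. This defines a nondecreasing step function $\tau$ on an interval $[0,u_0]$. Put
$$z_x(t)=\int_x^{u_0}(t-\tau(u))^+du,\qquad J(x)=\int_{-\infty}^\infty e^{-t}\big(1-e^{-z_x(t)}\big)dt.$$
Then $z_0=z$ and $J(u_0)=0$, and (17) reads $L^*\ge\kappa J(0)$.

Except at the jumps of $\tau$,
$$
\begin{aligned}
J(x)-J'(x)&=\int_{\tau(x)}^\infty e^{-t}\Big[1-e^{-z_x(t)}\big(1-t+\tau(x)\big)\Big]dt\\
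&\ge e^{-\tau(x)}\Big[1-\int_0^1e^{-v}(1-v)\,dv\Big]=\Big(1-\frac1e\Big)e^{-\tau(x)}.
\end{aligned}
$$
Multiplying by $e^{-x}$ and integrating over $[0,u_0]$ gives
$$J(0)\ge\Big(1-\frac1e\Big)\int_0^{u_0}e^{-x-\tau(x)}dx.$$
Finally, $1-e^{-z'(t)}=\int_{\{x:\,\tau(x)<t\}}e^{-x}dx$. So the right side of (16) equals $\int_0^{u_0}e^{-x-\tau(x)}dx$. Hence $L^*\ge\kappa(1-1/e)L(\mathbf l)$. ∎
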